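# SELF-PERTURBED QUANTILE-BOOSTED STOCHASTIC APPROXIMATION: INSTABILITY, GIBBS LIMITS, AND ANNEALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile-boosted stochastic approximation includes a one-observation recursion that uses its own last step as the finite-difference perturbation. We determine its behavior for smooth periodic models with conditionally independent observations, fixed equally spaced quantile levels, and gains of order $k^{-\gamma}$. With two or more trackers, it almost surely divides by zero or takes unbounded steps. With one tracker and $1/2<\gamma\le1$, it converges to a random point whose law has no atoms. With one tracker and $0<\gamma<1/2$, it is a sampler: its empirical distribution converges to a positive density, which for additive noise is an explicit Gibbs density. All symmetric, nondegenerate finite-state step rules are samplers in this regime, in any dimension. A rule that waits increasingly long before turning anneals. For additive noise, or for bounded outputs after a simple randomization, its average cost converges almost surely to the global minimum, with one comparison per iteration and no probing sequence.

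## 1 INTRODUCTION

Stochastic approximation (SA) optimizes a black-box system by observing its output $Y$ at nearby values of a parameter $\theta$ and stepping against the estimated slope. Since Kiefer and Wolfowitz (1952), this has involved two sequences: perturbations, which probe the system, and gains, which move the parameter. A separate probing sequence is also used in methods that take one observation per iteration; see Spall (1997), Zhang et al. (2022), and Lauand and Meyn (2025).

Jiang, Heidergott, and Peng (2025) propose to dispense with it. They approximate the mean output by averaging quantile trackers

$$q^m_{k+1}=q^m_k+\varepsilon_k\big(\alpha_m-\mathbf 1\{Y_k\le q^m_k\}\big),\qquad 1\le m\le M-1,\tag{1}$$

and divide the latest change of this average by the latest step $\Delta_k=\theta_k-\theta_{k-1}$. For $\alpha_m=m/M$, the recursion displayed after their equation (10) is

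$$\theta_{k+1}=\theta_k-\frac{\varepsilon_k^2U_k}{\Delta_k},\qquad U_k=\frac1M\Big(N_k-\frac{M-1}{2}\Big),\tag{2}$$

where $N_k$ is the number of trackers below $Y_k$. Their convergence theorem concerns prescribed perturbation sizes, and their experiments use other recursions. What does (2) compute, and can an SA algorithm serve as its own perturbation?

In this paper, we answer both questions for smooth periodic models, conditionally independent observations, fixed $M$, and gains of order $k^{-\gamma}$ with $\gamma\in(0,1]$, $\gamma\ne1/2$. Recursion (2) is unstable for every $M\ge3$. For $M=2$, it reverses direction exactly when the observation exceeds the tracked median. This creates a downhill drift, but the drift has order $\varepsilon_k^2$, the same as the variance of a step. If $\gamma>1/2$, the iterates freeze at a random point. If $\gamma<1/2$, they sample a distribution. For instance, when $Y=J(\theta)+\text{noise}$ and the noise has density $f_0$ at its median, the limiting density is proportional to

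$$\exp\Big(-\frac{4f_0}{\cosh 2w}\,J(\theta)\Big).$$

Here $w$ is an explicit constant determined by the first step and the gains. The temperature stays positive although the gain tends to zero.

These findings lead to two convergent procedures for $\gamma<1/2$. The first runs (2) unchanged with $M=2$ and reports the recent iterate at which the tracker was lowest. This minimizes the median globally. The second postpones each turn until a slowly growing number of consecutive exceedances has occurred. For additive noise it drives the average cost to the global minimum, in any dimension and without moment assumptions. Both procedures extend to the mean of a bounded output after uniform noise is added to the observations.

Turning after a bad measurement is the principle of perturb-and-observe control (Femia et al. 2005), compass search (Kolda et al. 2003), and bacterial chemotaxis. The closest mathematical results are the diffusion limits for run-and-tumble motion with an adapting internal state (Erban and Othmer 2004; Rousset and Samaey 2013) and the optimization scheme of Mesquita et al. (2008). There, the signal is measured exactly and a turning rate is prescribed. Here, a single noisy comparison drives both the turn and the adaptation, and the unknown output distribution sets the temperature.

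Global convergence of SA is known with injected noise or random probing (Gelfand and Mitter 1991; Maryak and Chin 2008). Branke et al. (2008) use evaluation noise in the acceptance step of simulated annealing. We know of no earlier limit theorem for (2), nor of a global convergence result for an SA scheme perturbed only by its own steps. Our proofs use perturbed test functions (Kushner and Yin 2003), empirical measures under decreasing gains (Lamberton and Pagès 2002), and a nonconvergence argument in the style of Pemantle (1990).

Section 2 develops an averaging principle for trackers coupled to a finite step rule. Section 3 analyzes (2) and the annealed algorithm, and Section 4 works out examples.

## 2 QUANTILE TRACKING UNDER A MOVING PARAMETER

### 2.1 Stability of the Trackers

Let $\mathcal F_k$ be generated by $Y_1,\dots,Y_{k-1}$. The levels $0<\alpha_1<\dots<\alpha_{M-1}<1$ are fixed, and all initial values are deterministic. We write $c,C$ for positive constants that may change between lines.

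**Assumption 1** The parameter $\theta_k\in\mathbb R^d$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the observation $Y_k$ has distribution function $F_{\theta_k}$. The gains are $\varepsilon_k=\kappa(k+k_0)^{-\gamma}$ with $\kappa>0$, $k_0\ge0$, and $0<\gamma\le1$.

**Assumption 2** $F_\theta$ is 1-periodic in each coordinate of $\theta$. There is an interval $[a,b]$ with $F_\theta(a)<\alpha_1$ and $F_\theta(b)>\alpha_{M-1}$ for all $\theta$. For all $\theta$ and all $y$ in a neighborhood of $[a,b]$, the function $F_\theta(y)$ is smooth ($C^\infty$) in $(\theta,y)$ and $f_\theta(y)=\partial_yF_\theta(y)>0$.

Periodicity removes boundary effects. A smooth model with parameter $\vartheta\in[0,1]^d$ becomes periodic under $\vartheta_i=(1-\cos2\pi\theta_i)/2$. Let $Q_m(\theta)$ be the $\alpha_m$-quantile of $F_\theta$, and put

$$g_m(\theta)=-\nabla_\theta F_\theta(y)\big|_{y=Q_m(\theta)}=f_\theta(Q_m(\theta))\,\nabla Q_m(\theta).$$

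**Lemma 1** Let $x_{k+1}=x_k+\varepsilon_k\zeta_k$ be adapted, with $|\zeta_k|\le2$. Put $\bar\zeta_k=\mathbb E[\zeta_k\mid\mathcal F_k]$ and $\delta_i=i^{-\gamma/2}\log i$. Almost surely, the following holds for all large $i$ and all $n>i$, $y\in\mathbb R$, and $\delta\ge\delta_i$. If $\bar\zeta_k\le-2\delta$ whenever $i\le k<n$ and $x_k>y$, then

$$x_n\le\max\Big\{y,\ x_i-\delta\sum_{k=i}^{n-1}\varepsilon_k\Big\}+2\delta .$$

*Proof.* Put $S_{i,n}=\sum_{k=i}^{n-1}\varepsilon_k(\zeta_k-\bar\zeta_k-\delta_i)$. By Hoeffding's lemma, $\exp(\delta_iS_{i,n}/(2\varepsilon_i))$ is a supermartingale in $n$. Hence $\mathbb P(\sup_nS_{i,n}>\delta_i)\le\exp(-\delta_i^2/(2\varepsilon_i))$, which is summable. So $\sup_nS_{i,n}\le\delta_i$ for all large $i$.

If $x_k>y$ throughout $[i,n)$, this gives $x_n\le x_i+\delta-\delta\sum_{k=i}^{n-1}\varepsilon_k$. Otherwise, let $j$ be the last time in $[i,n)$ with $x_j\le y$. Then $x_{j+1}\le y+2\varepsilon_j\le y+\delta$, and the remaining increments sum to at most $\delta$. □

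**Lemma 2** Under Assumptions 1 and 2, for all small $\rho>0$, the vector $q_k$ a.s. eventually stays in

$$\mathcal G=\{q\in[a,b]^{M-1}:\ q^{m+1}-q^m\ge\rho\text{ for }1\le m\le M-2\}.$$

*Proof.* For small $\delta$, we have $F_\theta(b-2\delta)\ge\alpha_{M-1}+2\delta$ for all $\theta$. Apply Lemma 1 to $q^m_k$ with $y=b-2\delta$. Since $\sum\varepsilon_k=\infty$, eventually $q_k^m\le b$, and likewise $q^m_k\ge a$.

From then on, $x_k=q^m_k-q^{m+1}_k$ has $\bar\zeta_k\le\alpha_m-\alpha_{m+1}+2\rho\max f\le-\rho$ whenever $x_k>-2\rho$. Apply Lemma 1 with $y=-2\rho$ and $\delta=\rho/2$. □

We take $\rho$ so small that $\mathcal G$ contains every vector $Q(\theta)$ of true quantiles. Fix a small compact convex neighborhood $\mathcal G'$ of $\mathcal G$. When $q_k\in\mathcal G'$, each of the $M$ values of $N_k$ has conditional probability at least $c$.

### 2.2 Averaging for Finite Step Rules

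A *rule* consists of a finite set $Z$, maps $T_0,\dots,T_{M-1}:Z\to Z$, and a velocity $v:Z\to\mathbb R^d$, subject to two conditions.

- *Irreducibility:* every state can be reached from every other by applying the maps.
- *Symmetry:* some permutation $\sigma$ of $Z$ commutes with all the maps, and $v$ sums to zero over each orbit of $\sigma$.

Symmetry says that the rule has no built-in preference for a direction. The rule generates

$$z_{k+1}=T_{N_k}z_k,\qquad\theta_{k+1}=\theta_k+\varepsilon_kv(z_{k+1})+O(\varepsilon_k/k),\tag{3}$$

where the last term is adapted and has a deterministic bound.

For $q\in\mathcal G'$, let $p=p(\theta,q)$ have entries $p^m=1-F_\theta(q^m)$, and set $p^0=1$, $p^M=0$. Let $P_p$ be the Markov kernel that applies $T_j$ with probability $p^j-p^{j+1}$, and let $\nu_p$ be its stationary law. Define $R_p$ by

$$(I-P_p)R_ph=h-\nu_p[h],\qquad \nu_p[R_ph]=0 .$$

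The *size* $K$ of the rule is the largest of $1$, $\max|v|$, and the sup-norm operator norms $\|R_p\|$ over these $p$. Write $\partial_m=\partial/\partial p^m$. The kernel $P_p$ is affine in $p$, and differentiating the defining equations gives

$$\partial_m\nu=\nu(\partial_mP)R,\qquad\partial_mR=R(\partial_mP)R-\mathbf 1\nu(\partial_mP)R^2 .$$

Thus the first two derivatives of $\nu_p$ and $R_p$ are bounded by a fixed polynomial in $K$.

Put $u_p=R_pv$. Averaging a function over the powers of $\sigma$ preserves its $\nu_p$-mean, commutes with $R_p$, and commutes with composition by $T_j$. This averaging annihilates $v$, hence also $u_p$ and $\partial_mu_p$. Therefore

$$\nu_p[v]=0,\qquad P_pu_p=u_p-v,\qquad\nu_p[(\partial_mu_p)\circ T_j]=0 .\tag{4}$$

Evaluating at $p^m=1-\alpha_m$, define

$$A=\nu[vu^\top]-\tfrac12\nu[vv^\top],\qquad B_m=\nu[v(\partial_mu)^\top],\qquad \mathcal L\phi=\operatorname{tr}(A\nabla^2\phi)+\sum_mg_m^\top B_m\nabla\phi .\tag{5}$$

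The matrices $A$ and $B_m$ do not depend on the model. For use in annealing, we let the rule change between dyadic blocks.

**Theorem 1** Let Assumptions 1 and 2 hold with $\gamma<1/2$. For $n=1,2,4,\dots$, let iterations $n\le k<2n$ use a deterministic rule of size $n^{o(1)}$, with operator $\mathcal L_n$. Let $\phi_n$ be deterministic smooth periodic functions with $\|\phi_n\|_{C^3}\le n^{o(1)}$. Then, a.s.,

(a) $|q^m_k-Q_m(\theta_k)|\le k^{-\gamma/2+o(1)}$ for each $m$;

(b) $\max_{n<l\le2n}\big|\sum_{k=n}^{l-1}\mathcal L_n\phi_n(\theta_k)\big|=o(n)$.

*Proof.* Write $X_k=(\theta_k,q_k)$. We set all martingale differences below to zero when $q_k\notin\mathcal G$. By Lemma 2, this changes only finitely many terms.

*Step 1: averaging over the state.* Let $G(z,X)$ be deterministic, with supremum and Lipschitz constant in $X$ at most $n^{o(1)}$ on $\mathbb R^d\times\mathcal G'$. Put $\bar G(X)=\nu_{p(X)}[G(\cdot,X)]$ and $H(\cdot,X)=R_{p(X)}G(\cdot,X)$. Then

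$$\begin{aligned}G(z_k,X_k)-\bar G(X_k)={}&[H(z_k,X_k)-H(z_{k+1},X_{k+1})]\\&+[H(z_{k+1},X_{k+1})-H(z_{k+1},X_k)]\\&+[H(z_{k+1},X_k)-(P_{p(X_k)}H)(z_k,X_k)].\end{aligned}$$

The first bracket telescopes. The second is at most $n^{-\gamma+o(1)}$ in absolute value. The third is a martingale difference bounded by $n^{o(1)}$. Azuma's inequality, a union bound over windows, and the Borel–Cantelli lemma give, a.s. and uniformly over $n\le i<i+l\le2n$,

$$\Big|\sum_{k=i}^{i+l-1}\big(G(z_k,X_k)-\bar G(X_k)\big)\Big|\le n^{o(1)}\big(\sqrt l+ln^{-\gamma}\big).\tag{6}$$

*Step 2: tracking.* Fix $0<\eta<\gamma/2$ and let $i=k-\lceil k^{\gamma+\eta}\rceil$. For large $k$, the interval $[i,k]$ meets at most two blocks. Taking $G=v$ in (6) and summing by parts gives

$$\max_{i\le j\le k}|\theta_j-\theta_k|\le k^{-\gamma/2+\eta/2+o(1)}.$$

Suppose that the tracking errors are $O(k^{-\beta})$, which holds for $\beta=0$ by Lemma 2. Put $\beta'=\min\{\beta+\eta/2,\ \gamma/2-\eta\}$ and $\delta=k^{-\beta'}$. The displacement above is $o(\delta)$. Hence, for $y=Q_m(\theta_k)+C\delta$ with $C$ large,

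$$F_{\theta_j}(y)\ge\alpha_m+2\delta,\qquad i\le j<k.$$

Moreover, $q^m_i\le y+O(k^{-\beta})$, whereas $\delta\sum_{j=i}^{k-1}\varepsilon_j$ has order $k^{\eta-\beta'}\ge k^{\eta/2-\beta}$. Lemma 1 gives $q^m_k\le y+2\delta$. The lower bound is symmetric, so the errors are $O(k^{-\beta'})$. Finitely many repetitions reach the exponent $\gamma/2-\eta$. Since $\eta$ is arbitrary, (a) follows.

*Step 3: the generator.* Write $\phi=\phi_n$ and define

$$\chi(z,X)=\big(u_{p(X)}(z)-v(z)\big)\cdot\nabla\phi(\theta),\qquad\Psi_k=\phi(\theta_k)+\varepsilon_k\chi(z_k,X_k).$$

Put $v'=v(z_{k+1})$ and $\zeta^m=\alpha_m-\mathbf 1\{N_k<m\}$. Taylor expansion at $X_k$ gives

$$\begin{aligned}\Psi_{k+1}-\Psi_k={}&\varepsilon_k\big[v'\cdot\nabla\phi+\chi(z_{k+1},X_k)-\chi(z_k,X_k)\big]\\&+\varepsilon_k^2\big[\tfrac12v'^\top\nabla^2\phi\,v'+v'\cdot\nabla_\theta\chi(z_{k+1},X_k)+\zeta\cdot\nabla_q\chi(z_{k+1},X_k)\big]\\&+O\big(n^{o(1)}(\varepsilon_k^3+\varepsilon_k/k)\big).\end{aligned}$$

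The first bracket has conditional mean zero by (4). Let $G(z_k,X_k)$ be the conditional mean of the second. Divide by $\varepsilon_k^2$ and sum over $n\le k<l$. The left side is $O(n^{2\gamma+o(1)})$ by summation by parts. The martingale terms are $O(n^{1/2+\gamma+o(1)})$ by Azuma's inequality, and the remainders sum to $O(n^{1-\gamma+o(1)})$. All three are $o(n)$, so $\sum G(z_k,X_k)=o(n)$ uniformly in $l$.

By (6), we may replace $G$ by $\bar G$ in this sum. By (a), we may then replace $q_k$ by $Q(\theta_k)$.

It remains to compute $\bar G(\theta,Q(\theta))$. Given $N_k=j$, the term containing $\zeta$ is a linear combination of the entries of $(\partial_mu_p)(T_jz_k)$, with coefficients that do not depend on $z_k$. It averages to zero by (4). In the other two terms, $z_{k+1}$ has law $\nu$ and $\nabla_\theta p^m=g_m(\theta)$. They average to $\mathcal L_n\phi(\theta)$ by (5). □

Call a rule *nondegenerate* if $A+A^\top$ is positive definite. By (4), this matrix equals $\nu[uu^\top]-\nu[(Pu)(Pu)^\top]$, the average one-step covariance of $u$. A null vector $e$ therefore satisfies

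$$e\cdot v(T_jz)=e\cdot\big(Pu(z)-Pu(T_jz)\big)\quad\text{for all }j,z.\tag{7}$$

In that case, summation by parts bounds $|e\cdot(\theta_k-\theta_1)|$ by a constant independent of the model. Thus a degenerate rule cannot travel in some direction.

**Theorem 2** Let Assumptions 1 and 2 hold with $\gamma<1/2$, and use a fixed nondegenerate rule.

(a) The empirical distribution of $\theta_1,\dots,\theta_n$ modulo 1 converges weakly, a.s., to the invariant law of the diffusion with generator $\mathcal L$. This law has a smooth positive density. In particular, $\theta_k$ does not converge.

(b) Fix $m$. Among $\theta_k$, $n/2<k\le n$, let $\hat\theta_n$ be an iterate with the smallest $q^m_k$. Then $Q_m(\hat\theta_n)-\min Q_m\to0$ a.s. For $d=1$, this difference is at most $n^{-\gamma/2+o(1)}$.

*Proof.* Apply Theorem 1(b) to a countable $C^2$-dense family of smooth test functions, and sum over blocks. Every limit point $\mu$ of the empirical distributions satisfies $\int\mathcal L\phi\,d\mu=0$ for all smooth $\phi$. For an elliptic operator with smooth coefficients on the torus, exactly one probability measure has this property, and its density is smooth and positive (Bensoussan et al. 1978, Chapter 3). This proves (a).

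By Theorem 1(a),

$$Q_m(\hat\theta_n)\le\min_{n/2<k\le n}Q_m(\theta_k)+n^{-\gamma/2+o(1)}.$$

By (a), these iterates become dense modulo 1, which proves convergence. For $d=1$, note that the model is also 2-periodic and that the period played no role above. The iterates thus become dense modulo 2, so their range eventually has length greater than 1 and contains a minimizer. As the steps are $O(n^{-\gamma})$, some iterate lies within $O(n^{-\gamma})$ of it. □

## 3 OPTIMIZATION ALGORITHMS

In Sections 3.1 and 3.2, we consider (2) with $d=1$, $\alpha_m=m/M$, and $\Delta_1\ne0$. The starting point is the identity

$$\Delta_{k+1}\Delta_k=-\varepsilon_k^2U_k.\tag{8}$$

### 3.1 Two or More Trackers

By (8), a short step forces a long one. When $|U_k|$ is random, the imbalance between successive steps accumulates like a random walk.

**Theorem 3** Let Assumptions 1 and 2 hold. If $M\ge3$ is odd, then a.s. some step of (2) is zero, and the next update is undefined. If $M\ge4$ is even, then $\limsup_k|\Delta_k|=\infty$ a.s.

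*Proof.* Let $M$ be odd, and keep $\theta_k$ constant after a zero step. By Lemma 2, the event $U_k=0$ eventually has conditional probability at least $c$. It therefore occurs a.s.

Let $M$ be even, so that $1/(2M)\le|U_k|\le1/2$. Put $x_k=\log(|\Delta_k|/\varepsilon_k)$. By (8),

$$D_k:=x_{k+2}-x_k=\log|U_{k+1}|-\log|U_k|+O(1/k),$$

with a deterministic remainder, and

$$|\Delta_{k+1}|\le\varepsilon_k\cosh x_k\le M(|\Delta_k|+|\Delta_{k+1}|).\tag{9}$$

On $\mathcal G'$, the conditional mean of $\log|U_k|$ is a Lipschitz function of $(\theta_k,q_k)$, and its conditional variance is at least $c$. Thus, for large $k$ with $q_k\in\mathcal G$,

$$|D_k|\le C,\qquad\mathbb E[D_k^2\mid\mathcal F_k]\ge c,\qquad|\mathbb E[D_k\mid\mathcal F_k]|\le C\varepsilon_k\cosh x_k .$$

For bounded $D$, Taylor's theorem gives $\cosh(x+D)\ge\cosh x+D\sinh x+cD^2\cosh x$. So there is $\delta_0>0$ such that, if also $\varepsilon_k\cosh x_k\le\delta_0$,

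$$\begin{aligned}\mathbb E[\cosh x_{k+2}-\cosh x_k\mid\mathcal F_k]&\ge c\cosh x_k,\\ \mathbb E[x_{k+2}^2-x_k^2\mid\mathcal F_k]&\ge c-C|x_k|\,\varepsilon_k\cosh x_k .\end{aligned}$$

For even $n$, let $\tau$ be the first even $k\ge n$ at which $q_k\notin\mathcal G$, or $\varepsilon_k\cosh x_k>\delta_0$, or $k=2n$. Before $\tau$ we have $|x_k|\le C\log n$. For large $n$, the nonnegative process

$$\Gamma_k=x_k^2+\varepsilon_n(\log n)^2\cosh x_k$$

therefore has drift at least $c$ per double step before $\tau$. On $\{\tau>n\}$, we have $\Gamma_\tau\le C\log^2n$. Optional stopping gives $\mathbb E[\tau-n]\le C\log^2n$, so $\mathbb P(\tau=2n)\to0$. By Lemma 2 and (9), there is $\delta>0$ such that $|\Delta_k|\ge\delta$ infinitely often, a.s.

Fix $j$. From any sufficiently late such time, with conditional probability at least $c^{2j}$, the next $2j$ values of $|U|$ are alternately at most $(M-3)/(2M)$ and equal to $(M-1)/(2M)$. Then (8) gives

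$$|\Delta_{k+2j}|\ge\frac\delta2\Big(\frac{M-1}{M-3}\Big)^j.$$

By the conditional Borel–Cantelli lemma, this happens infinitely often. Since $j$ is arbitrary, the steps are unbounded. □

### 3.2 A Single Tracker

For $M=2$, we have $U_k=\pm1/4$, and the step lengths are deterministic. Define

$$w=\log\frac{\varepsilon_1}{2|\Delta_1|}+\sum_{k\ge1}(-1)^{k+1}\log\frac{\varepsilon_k}{\varepsilon_{k+1}}.$$

**Theorem 4** Let Assumptions 1 and 2 hold with $M=2$.

(a) If $1/2<\gamma\le1$, then recursion (2) converges a.s., and the law of its limit has no atoms. Hence it a.s. misses the stationary points of any objective that has only countably many.

(b) If $\gamma<1/2$, then both conclusions of Theorem 2 hold for (2). If $g_1=V'$ for a periodic function $V$, the limiting density is proportional to

$$\exp\Big(-\frac{4V(\theta)}{\cosh2w}\Big).$$

*Proof.* Put $w_k=(-1)^k\log(2|\Delta_k|/\varepsilon_k)$. By (8),

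$$w_{k+1}-w_k=(-1)^{k+1}\log(\varepsilon_k/\varepsilon_{k+1}).$$

The series is alternating with decreasing terms, so $w_k=w+O(1/k)$. Thus (2) has the form (3), with $z_k=(\operatorname{sign}\Delta_k,(-1)^k)$ and

$$T_0(s,t)=(s,-t),\qquad T_1(s,t)=(-s,-t),\qquad v(s,t)=\tfrac12se^{tw}.$$

The symmetry $\sigma$ changes the sign of $s$, and $\nu_p$ is uniform. Put $\tilde v(s,t)=\tfrac12se^{-tw}$ and $r=1-2p$. Then $P_pv=r\tilde v$ and $P_p\tilde v=rv$, so

$$u_p=\frac{v+r\tilde v}{1-r^2}.$$

At $p=1/2$, we have $u=v$ and $\partial_pu=-2\tilde v$. Hence $A=\frac18\cosh2w$ and $B_1=-\frac12$. If $g_1=V'$, then

$$\mathcal L\phi=A\Big(\phi''-\frac{4}{\cosh2w}V'\phi'\Big),$$

and (b) follows from Theorem 2.

For (a), let $p_k=p(\theta_k,q_k)$. While $q_k\in\mathcal G$, the increments of $\theta_k+\varepsilon_k(u_{p_k}-v)(z_k)$ equal

$$\varepsilon_k\xi_k+O(\varepsilon_k^2),\qquad\xi_k=u_{p_k}(z_{k+1})-P_{p_k}u_{p_k}(z_k).$$

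When $q_k\notin\mathcal G$, define $\xi_k$ to be an independent fair sign instead, enlarging the filtration accordingly. The $\xi_k$ are bounded martingale differences and $\sum\varepsilon_k^2<\infty$. By Lemma 2, $\theta_k$ converges a.s. to some $\theta_\infty$.

Given $\mathcal F_k$, the variable $u_{p_k}(z_{k+1})$ takes two opposite values, each with probability at least $c$. For the parity with $|v|\ge|\tilde v|$, their modulus is at least $1/4$. So at every second step $\xi_k$ has conditional variance at least $c$. Put $S_n=\sum_{k\ge n}\varepsilon_k\xi_k$ and $s_n^2=\sum_{k\ge n}\varepsilon_k^2$. By orthogonality and Burkholder's inequality,

$$\mathbb E[S_n\mid\mathcal F_n]=0,\qquad\mathbb E[S_n^2\mid\mathcal F_n]\ge cs_n^2,\qquad\mathbb E[S_n^4\mid\mathcal F_n]\le Cs_n^4 .$$

Fix $x\in\mathbb R$. The Paley–Zygmund inequality, applied to $(\theta_n-x+S_n)^2$, gives

$$\mathbb P(|\theta_n-x+S_n|\ge cs_n\mid\mathcal F_n)\ge c .$$

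Let $E_n$ be the event that $q_k\in\mathcal G$ for all $k\ge n$. On $E_n$, we have $\theta_\infty=\theta_n+S_n+O(\varepsilon_n+s_n^2)$, and the remainder is $o(s_n)$. For large $n$, therefore,

$$\mathbb P(\theta_\infty=x\mid\mathcal F_n)\le1-c+\mathbb P(E_n^c\mid\mathcal F_n).$$

The last term tends to zero in $L^1$. The left side tends to $\mathbf 1\{\theta_\infty=x\}$ by Lévy's zero–one law. This indicator must vanish a.s. □

### 3.3 Annealing by Patience

Theorem 2 shows that no fixed nondegenerate rule makes the iterates converge when $\gamma<1/2$. We now construct rules with arbitrarily low temperature, in any dimension, using one tracker.

Arrange the directions $e_1,-e_1,\dots,e_d,-e_d$ in a cycle. The *compass rule with patience $L$* keeps its direction until $L$ consecutive observations exceed the tracker, and then takes the next direction. Its state is $(s,j)$, where $s$ is the direction and $0\le j<L$ counts consecutive exceedances. Its velocity is $s$, and $\sigma$ advances the direction by one place.

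Each state $(s,0)$ is fixed by $T_0$, so (7) shows that the rule is nondegenerate. The following algorithm increases the patience slowly.

**Algorithm 1** Self-Perturbed Annealing

1. **Input:** $\theta_1$, $q_1$, and gains $\varepsilon_k$. Set $s=e_1$ and $j=0$.
2. **for** $k=1,2,\dots$ **do**
   - Observe $Y_k$ at $\theta_k$. If $Y_k>q_k$, increase $j$ by one; otherwise set $j=0$.
   - If $j=1+\lfloor\sqrt{\log_2k}\rfloor$, replace $s$ by the next direction and set $j=0$.
   - Update $q_k$ by (1) at level $1/2$, and set $\theta_{k+1}=\theta_k+\varepsilon_ks$.
3. **end for**

**Theorem 5** Let Assumptions 1 and 2 hold with one tracker and $\gamma<1/2$. Suppose that $g_1=\nabla V$ for a periodic function $V$.

(a) At level $\alpha$ and with patience $L=1$, the limiting density of the compass rule is proportional to $\exp\big(-V/(\alpha(1-\alpha))\big)$.

(b) At level $1/2$, Algorithm 1 satisfies

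$$\frac1n\sum_{k=1}^nV(\theta_k)\to\min V\quad\text{a.s.}$$

In particular, the fraction of iterates outside any neighborhood, on the torus, of the global minimizers of $V$ tends to zero.

*Proof.* Put $t_j=\sum_{l=j+1}^Lp^{-l}$, so that $t_L=0$ and $t_j=1+pt_{j+1}+(1-p)t_0$. Direct substitution shows that $(I-P_p)u=v$ is solved by

$$u(e_i,j)=(t_j-t_0)e_i,\qquad u(-e_i,j)=-t_je_i .$$

Adding a constant to $u$ does not affect (5), because $\nu_p[v]=0$. Under $\nu_p$, the direction is uniform and the counter is independent of it, with probabilities $\nu_j\propto p^j$. Hence $A=a_LI$ and $B_1=b_LI$, where

$$2d\,a_L=\sum_j\nu_j(2t_j-t_0)-1,\qquad2d\,b_L=\sum_j\nu_j(2t_j'-t_0'),$$

and primes denote derivatives in $p$. With $\lambda_L=-b_L/a_L$, the generator is

$$\mathcal L\phi=a_L\big(\operatorname{tr}\nabla^2\phi-\lambda_L\nabla V\cdot\nabla\phi\big).$$

Its invariant law $\mu_L$ has density proportional to $e^{-\lambda_LV}$. For $L=1$, we get $\lambda_1=1/(p(1-p))$ with $p=1-\alpha$. This proves (a).

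At $p=1/2$, we have $\nu_j\le2^{-j}$ and

$$t_0=2^{L+1}-2,\qquad t_0'=-(L-1)2^{L+2}-4 .$$

Also, $\sum_j\nu_j(t_0-t_j)=O(L)$ and $\sum_j\nu_j|t_0'-t_j'|=O(L^2)$. Therefore $a_L\to\infty$ and

$$\lambda_L=2L-2+o(1).\tag{10}$$

We next verify the hypotheses of Theorem 1. From any state, the chain with kernel $P_p$ reaches $(e_1,0)$ within $2dL+1$ steps with probability at least $c^{2dL+1}$. Expected hitting times are thus at most $e^{CL}$. The difference $R_ph(z)-R_ph(e_1,0)$ is the expected sum of $h-\nu_p[h]$ before this hitting time. So the rule has size at most $e^{CL}$.

Let $\phi$ be the smooth periodic solution of

$$\operatorname{tr}\nabla^2\phi-\lambda_L\nabla V\cdot\nabla\phi=V-\mu_L[V]$$

with Lebesgue mean zero. It exists because the right side has $\mu_L$-mean zero. Integration by parts gives $\int|\nabla\phi|^2d\mu_L\le C\|\phi\|_{L^2(\mu_L)}$. The density of $\mu_L$ lies between $e^{-CL}$ and $e^{CL}$, so the Poincaré inequality on the torus yields $\|\phi\|_{H^1}\le e^{CL}$. The equation also gives, for each integer $l\ge0$,

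$$\|\phi\|_{H^{l+2}}\le C_l\big(L\|\phi\|_{H^{l+1}}+1\big).$$

Sobolev embedding now yields $\|\phi\|_{C^3}\le e^{CL}$.

In Algorithm 1, the patience is constant on each dyadic block $[n,2n)$, and $e^{CL}=n^{o(1)}$. Theorem 1(b), applied to $\phi/a_L$, shows that a.s.

$$\max_{n<l\le2n}\Big|\sum_{k=n}^{l-1}\big(V(\theta_k)-\mu_L[V]\big)\Big|=o(n).$$

By (10) and Laplace's principle, $\mu_L[V]\to\min V$. Summing over blocks proves (b). □

## 4 EXAMPLES

The examples below are computed from the theorems; no simulations are reported. Throughout, there is one tracker and $\gamma<1/2$.

### 4.1 Additive Noise and Bounded Outputs

Let $Y=J(\theta)+\xi$, where $J$ is smooth and periodic and $\xi$ has a smooth positive density. Assumption 2 holds, and $V=f_0J$, where $f_0$ is the noise density at the tracked quantile. Algorithm 1 then satisfies

$$\frac1n\sum_{k=1}^nJ(\theta_k)\to\min J\quad\text{a.s.}\tag{11}$$

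No moment of $\xi$ is needed, so Cauchy noise is covered.

For Gaussian noise with standard deviation $\varsigma$, recursion (2) samples at temperature $\varsigma\sqrt{\pi/8}\,\cosh2w$. For standard logistic noise, $f_0=\alpha(1-\alpha)$. The compass rule with $L=1$ then samples the density proportional to $e^{-J}$ at every level $\alpha$. Moving the quantile level is therefore not, in general, a substitute for patience.

Now consider any black box with outputs in $[0,1]$ and a smooth periodic mean $J(\theta)=\mathbb E_\theta[Y]$. The outputs may be discrete, and the noise may depend on $\theta$ arbitrarily. As in stochastic rounding, add an independent uniform variable on $[-2,2]$ to each observation. The modified output has

$$F_\theta(y)=\frac{y-J(\theta)+2}{4},\qquad-1\le y\le2 .$$

Assumption 2 holds with $[a,b]=[-1/2,3/2]$. The median is $J$, and $V=J/4$. Thus (11) holds for the mean itself. For $d=1$, the lowest-tracker output of recursion (2) satisfies $J(\hat\theta_n)-\min J\le n^{-\gamma/2+o(1)}$ a.s.

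### 4.2 Queueing Example

Consider the M/M/1 problem of Jiang et al. (2025), with arrival rate $1/2$, mean service time $\vartheta$, and cost $Y=X_\infty+1/\vartheta$. We use independent draws of the stationary sojourn time $X_\infty$, which is exponential with mean $2\vartheta/(2-\vartheta)$. Restrict $\vartheta$ to $[1/2,1]$ through $\vartheta=(3-\cos2\pi\theta)/4$.

Assumption 2 holds with $[a,b]=[2.1,3]$. Integrating $g_1$ gives

$$V=\frac{\log2}{2}\log\frac{2\vartheta}{2-\vartheta}+\frac{1-\vartheta}{4\vartheta^2}.$$

For $w=0$, the limiting density of $\theta$ under (2) is proportional to

$$\Big(\frac{2-\vartheta}{2\vartheta}\Big)^{2\log2}\exp\Big(-\frac{1-\vartheta}{\vartheta^2}\Big).$$

It varies by a factor of only about $2.1$ over the whole range. Algorithm 1 concentrates at the minimizer of the median cost, $\vartheta=2/(1+2\sqrt{\log2})\approx0.750$. The mean cost is minimized at $2/3$, so the distinction between the two objectives matters here.

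## 5 CONCLUSIONS

Under our assumptions, the one-observation quantile-boosted recursion is unstable with several trackers. With one tracker, it freezes at a random point when $\gamma>1/2$ and samples when $\gamma<1/2$. The sampling regime permits global optimization, either by recording the lowest tracker value or by increasing the patience. We do not claim that these procedures match the local convergence rates of externally perturbed SA. Markovian observations, a growing number of trackers, and the boundary case $\gamma=1/2$ remain open.
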